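# The Price of Strong Pareto Optimality in Multi-Agent Reinforcement Learning: Two Agents Versus Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of moving $n$ agents from a given policy to within distance $\varepsilon$ of the strong Pareto front while no agent loses more than $\delta$. The cost jumps between two and three agents. In a Markov game with $S$ states, $A$ joint actions and effective horizon $H$, two agents need $\widetilde\Theta(SAH^3/\varepsilon^2)$ samples when $\delta=\varepsilon$, just as one agent does. For every $n\ge3$ the minimax sample complexity is $\widetilde\Theta(n^2SAH^5/(\varepsilon\delta)^2)$, so the exponent of $1/\varepsilon$ rises from two to four. Smooth convex optimization has the same threshold: two objectives need $\widetilde\Theta(\varepsilon^{-1/2})$ gradient queries, and three or more need $\Theta(\varepsilon^{-1})$. The lower bounds hold for all randomized algorithms. We also show that the one-sided notion of $\varepsilon$-Pareto optimality of Le and Ta is attainable at the single-objective rates for every fixed $n$, up to logarithms, by repeated bargaining.

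## 1 Introduction

When cooperating agents have different rewards, training should achieve two things. The resulting policy should be Pareto optimal, so that no agent can gain unless another loses. It should also leave every agent about as well off as before. A sum of rewards with fixed positive weights meets the first requirement but may sacrifice an agent. Common descent methods such as the Multiple Gradient Descent Algorithm (MGDA) [2] meet the second but guarantee only weak Pareto optimality [3].

Le and Ta [1] showed that this weakness matters in multi-agent reinforcement learning (MARL): once one agent has converged, the others can stop learning. Their method MGDA++ reaches approximate strong Pareto optimality for two smooth convex objectives. They give no rate, and they leave three or more objectives open. The fast rates known for general $n$ [4, 5] concern errors that can vanish at dominated points.

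We ask what the two requirements cost together, and whether the obstacle at three agents belongs to one algorithm or to the problem. Our contributions are as follows.

- For $n\ge3$ we determine the minimax sample complexity of approaching the front without harming any agent. The bounds match, up to logarithms, in all of $n,S,A,H,\varepsilon,\delta$ (Theorems 6 and 7).
- For each fixed $n\ge3$ we determine the gradient complexity up to a constant. The accelerated rate is impossible (Theorems 6 and 9).
- We give a bargaining algorithm that meets the criterion of [1] for every fixed $n$ at nearly the single-objective cost. For two agents its output is also close to the front (Lemma 1 and Theorem 6).

The table shows the case in which each agent may lose at most $\varepsilon$. Here $L$ is the smoothness constant and $R$ bounds the distance to Pareto optimal points. Factors depending only on $n$ are hidden except where shown.

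| Goal | Samples | Gradient queries |
|---|---|---|
| $\varepsilon$-Pareto in the sense of [1], any $n$ | $\widetilde\Theta(SAH^3/\varepsilon^2)$ | $\widetilde\Theta(\sqrt{LR^2/\varepsilon})$ |
| Within $\varepsilon$ of the front, $n=2$ | $\widetilde\Theta(SAH^3/\varepsilon^2)$ | $\widetilde\Theta(\sqrt{LR^2/\varepsilon})$ |
| Within $\varepsilon$ of the front, $n\ge3$ | $\widetilde\Theta(n^2SAH^5/\varepsilon^4)$ | $\Theta(LR^2/\varepsilon)$ |

## 2 Background and Motivations

**Notations.** The orders $\preceq$ and $\prec$ are coordinatewise, $\mathbf 1$ is the all-ones vector, and $\Delta_n$ is the probability simplex. Unmarked norms are Euclidean. Throughout, $n\ge2$, and a tilde hides polylogarithmic factors in the problem parameters.

### 2.1 Problem settings of MARL

A Markov game has $S$ states and $A$ joint actions. Every agent has at least two actions, so $A\ge2^n$. The discount factor is $\gamma$, and $H=1/(1-\gamma)$. The rewards $r_i(s,a)\in[0,1]$, the initial distribution and a baseline policy $\pi_0$ are known. The transition kernel is unknown. One *sample* is a next state drawn at a state–action pair chosen by the learner.

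Joint policies may depend on the history and use shared randomness. The payoff of agent $i$ is $J_i(\pi)=\mathbb E_\pi\sum_t\gamma^tr_i(s_t,a_t)$. The vectors $J(\pi)$ form a polytope, since they are linear images of occupancy measures [21].

### 2.2 Problem settings of multi-objective optimization

Here the task is to minimize $F=(F_1,\dots,F_n)$ on $\mathbb R^d$ from a baseline $x_0$. One *query* returns the values and gradients of all objectives at a point. Bounds must hold in every dimension $d$. We write $J=-F$, so that larger is better in both settings.

**Assumption 1.** Each $F_i$ is convex and $L$-smooth, $\sum_iF_i$ has bounded sublevel sets, and every Pareto optimal point lies within distance $R$ of $x_0$.

Minimizing $\sum_iF_i$ over the compact set $\{x':F(x')\preceq F(x)\}$ gives a Pareto optimal point at least as good as $x$. Hence every continuous nondecreasing function of $J$ has a maximizer within distance $R$ of $x_0$. In particular, $F_i(x_0)-\min F_i\le LR^2/2$.

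### 2.3 Measuring strong Pareto optimality

We call a policy or a point a *decision*. A decision $x$ is Pareto optimal if no $x'$ has $J(x')\succeq J(x)$ and $J(x')\ne J(x)$. The *front* $\mathcal F$ is the set of payoff vectors of such decisions. In both settings
$$K=\{y: y\preceq J(x)\text{ for some }x\}$$
is closed and convex, and each of its points lies below a point of $\mathcal F$.

**Definition 1.** Given a baseline $x_0$, a decision $x$ is

- *$\delta$-safe* if $J(x)\succeq J(x_0)-\delta\mathbf 1$;
- *$\varepsilon$-Pareto* [1] if $J(x)\succeq y^*-\varepsilon\mathbf 1$ for some $y^*\in\mathcal F$;
- *$\varepsilon$-close* if $\|J(x)-y^*\|_\infty\le\varepsilon$ for some $y^*\in\mathcal F$.

An $\varepsilon$-close decision is $\varepsilon$-Pareto. With two agents the converse also holds.

**Lemma 1.** *If $n=2$, every $\varepsilon$-Pareto decision is $\varepsilon$-close.*

*Proof.* Let $y$ be its payoff. Choose $y^*,y'\in\mathcal F$ with $y^*\preceq y+\varepsilon\mathbf 1$ and $y'\succeq y$. If $y'\preceq y+\varepsilon\mathbf 1$, we are done. Otherwise we may assume $y'_1>s:=y_1+\varepsilon\ge y_1^*$.

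The function $f(u)=\max\{z_2:z\in K,\ z_1\ge u\}$ is concave. It satisfies $f(y_1^*)=y_2^*$, and $f(u)<y_2^*$ for $u>y_1^*$. It is therefore strictly decreasing to the right of $y_1^*$, so $(s,f(s))\in\mathcal F$. Finally, $y_2\le y_2'\le f(s)\le y_2^*\le y_2+\varepsilon$. ∎

With three agents the notions separate. Consider lotteries over the payoffs $(\varepsilon,0,0)$, $(0,1,1)$ and $(0,1,0)$. The front is the segment joining the first two. The third payoff is $\varepsilon$-Pareto, yet it lies at distance $1/2$ from the front, and agent 3 could gain a whole unit at no cost to anyone. We therefore study both notions.

MGDA++ guarantees neither for $n=3$. Take $F=((x_1-1)^2,(x_1+1)^2,(x_2-1)^2)$ and start at the origin. All gradients have norm 2, so a small threshold discards none, and their convex hull contains zero. The method stays at the origin, where $F_3=1$. Every Pareto optimal point has $F_3=0$.

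## 3 Methods for safe Pareto improvement

Put $D=H$ for Markov games and $D=LR^2/2$ for optimization, and let $0<\varepsilon,\delta\le D$. Our algorithms start from a vector $b$ such that
$$J(x_0)-\tfrac\delta4\mathbf 1\preceq b\preceq J(x_0),\qquad y\preceq b+D\mathbf 1\quad\text{for all }y\in K. \tag{1}$$
In optimization take $b=J(x_0)$. In a game, take lower confidence bounds from rollouts of $\pi_0$, clipped at zero. By Hoeffding's inequality this costs $\widetilde O(H^3/\delta^2)$ samples.

### 3.1 Maximizing a welfare function

A *welfare function* is a concave nondecreasing $G:\mathbb R^n\to\mathbb R$ with $G(y+c\mathbf 1)=G(y)+c$. A *$\zeta$-call* on $G$ returns a decision $x$ and a vector $y$ such that
$$y\preceq J(x),\qquad G(y)\ge\max_KG-\zeta .$$
The next two lemmas implement calls by known techniques. The first uses Nesterov's scheme for minimax problems [6, §2.3].

**Lemma 2.** *Under Assumption 1, a $\zeta$-call takes at most $R\sqrt{2L/\zeta}+2$ queries.*

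*Proof.* Let $\Psi(x)=-G(-F(x))$ and $m(x;u)=-G(-F(u)-\nabla F(u)(x-u))$. The model $m$ is convex in $x$, and the properties of $G$ give
$$m(x;u)\le\Psi(x)\le m(x;u)+\tfrac L2\|x-u\|^2 .$$
With $\alpha_k=2/(k+1)$ and $z_0=x_0$, define for $k\ge1$
$$u_k=(1-\alpha_k)x_{k-1}+\alpha_kz_{k-1},\qquad x_k=\arg\min_x\Big\{m(x;u_k)+\tfrac L2\|x-u_k\|^2\Big\},\qquad z_k=z_{k-1}+\frac{x_k-u_k}{\alpha_k}.$$
Strong convexity of the subproblem yields $\Psi(x_k)\le\Psi(w)+\frac L2(\|w-u_k\|^2-\|w-x_k\|^2)$ for every $w$.

Let $x^*$ minimize $\Psi$ with $\|x^*-x_0\|\le R$, and put $e_k=\Psi(x_k)-\Psi(x^*)$. Taking $w=(1-\alpha_k)x_{k-1}+\alpha_kx^*$ gives
$$\frac{e_k}{\alpha_k^2}+\frac L2\|x^*-z_k\|^2\le\frac{1-\alpha_k}{\alpha_k^2}e_{k-1}+\frac L2\|x^*-z_{k-1}\|^2 .$$
Since $\alpha_1=1$ and $(1-\alpha_k)/\alpha_k^2\le1/\alpha_{k-1}^2$, we obtain $e_k\le2LR^2/(k+1)^2$. One more query gives $y=J(x_k)$. ∎

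For games we use one external result.

**Fact** (Wang [7, Theorem 4.1]). *Let $\alpha\in(0,H]$ and $p\in(0,1)$. From $\widetilde O(SAH^3/\alpha^2)$ samples one can compute a rule that, with probability at least $1-p$, assigns to every $\lambda\in\Delta_n$ a policy that is $\alpha$-optimal from every state for the reward $\sum_i\lambda_ir_i$. The dependence on $n$ and $1/p$ is logarithmic.*

The preprint [7] is needed only for the dependence on $n$. The same statement with an extra factor $n$ follows from the single-reward bound [8, Theorem 1] and a union bound over a net of $\Delta_n$. We combine the Fact with dual averaging [10], following the reduction in [9].

**Lemma 3.** *In a Markov game, after $\widetilde O(SAH^3/\zeta^2)$ initial samples, each $\zeta$-call with $\zeta\le H$ takes $\widetilde O(H^3/\zeta^2)$ further samples. The failure probability enters logarithmically.*

*Proof.* Apply the Fact with $\alpha=\zeta/5$. All supergradients of $G$ lie in $\Delta_n$, so $G(y)=\min_{\lambda\in\Delta_n}\{\lambda\cdot y+g(\lambda)\}$ for a closed convex $g$. Let $E(\lambda)=\sum_i\lambda_i\log\lambda_i$ and $\eta=\alpha/H^2$. For $t=1,\dots,T$, let $\lambda_t$ minimize
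$$\lambda\cdot\sum_{s<t}Z_s+t\,g(\lambda)+E(\lambda)/\eta$$
over $\Delta_n$. Let $\pi_t$ be the policy assigned to $\lambda_t$. Let $Z_t\in[0,H]^n$ be the discounted return of a fresh rollout of $\pi_t$ of length $\lceil H\log(H/\alpha)\rceil$. Its conditional mean lies between $J(\pi_t)-\alpha\mathbf 1$ and $J(\pi_t)$.

Put $M_t=\min_\lambda\{\lambda\cdot\sum_{s\le t}Z_s+tg(\lambda)+E(\lambda)/\eta\}$. Because $E$ is 1-strongly convex in the $\ell_1$ norm,
$$M_t\ge M_{t-1}+g(\lambda_t)+\lambda_t\cdot Z_t-\eta H^2/2 .$$
Also $M_0\ge-(\log n)/\eta$ and $M_T\le TG(\bar Z)$, where $\bar Z$ is the average return. Thus, for $T\ge2H^2\log n/\alpha^2$,
$$G(\bar Z)\ge\frac1T\sum_t\big(g(\lambda_t)+\lambda_t\cdot Z_t\big)-\alpha .$$
The choice of $\pi_t$ gives $g(\lambda_t)+\lambda_t\cdot J(\pi_t)\ge\max_KG-\alpha$.

Let $\bar\pi$ be the uniform lottery over $\pi_1,\dots,\pi_T$. For a suitable $T=O(H^2\log(n/p)/\alpha^2)$, Azuma's inequality shows that, with probability at least $1-p$,
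$$G(\bar Z)\ge\max_KG-4\alpha\qquad\text{and}\qquad\bar Z\preceq J(\bar\pi)+\alpha\mathbf 1 .$$
Return $\bar\pi$ and $\bar Z-\alpha\mathbf 1$. ∎

### 3.2 Repeated bargaining

In each round of our first algorithm, all agents concede a common amount and then take an approximate Nash bargaining solution [11]. The algorithm stops when no agent's surplus has dropped sharply since the previous round. For $\tau>0$ define
$$B(v)=\max_{c:\ v+c\mathbf 1\succ0}\Big\{\tau\sum_i\log\frac{v_i+c}{\tau}-c\Big\}.$$
As a partial maximum of a jointly concave function, $B$ is concave. It is also nondecreasing and satisfies $B(v+a\mathbf 1)=B(v)+a$, so it is a welfare function.

> **Algorithm 1: Repeated bargaining**
>
> **Input:** $\tau>0$. Set $y_0=b$ and $\zeta=\tau/10$. For $k=1,2,\dots$:
>
> 1. Obtain $(x_k,y_k)$ from a $\zeta$-call on $y\mapsto B(y-y_{k-1})$.
> 2. Let $c_k$ attain the maximum in $B(y_k-y_{k-1})$, and set $w_k=y_k-y_{k-1}+c_k\mathbf 1$.
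> 3. If $k\ge2$ and $w_k\succeq w_{k-1}/9$, return $x_k$.

**Proposition 4.** *Let $\Lambda=\log(D/\tau+4n)$. Algorithm 1 stops within $3n\Lambda$ rounds. Its output is $2n\tau$-Pareto and has payoff at least $b-6n^2\Lambda\tau\mathbf 1$.*

*Proof.* Write $g_k=B(y_k-y_{k-1})=\tau\sum_i\log(w_{k,i}/\tau)-c_k$. Every $y_k$ belongs to $K$. The call in round $k$ guarantees
$$\tau\sum_i\log\frac{z_i-y_{k-1,i}+c}{\tau}-c\le g_k+\zeta \tag{2}$$
for all $z\in K$ and all $c$ for which the logarithms are defined.

*Concessions are small.* Use (2) with $z=(y_{k-1}+y_k)/2$ and $c=c_k/2$. This gives $c_k\le2n\tau\log2+2\zeta\le2n\tau$. In particular, $y_k\succeq y_{k-1}-2n\tau\mathbf 1$.

*The stopping rule is correct.* Suppose the algorithm stops in round $k$. Choose $y^*\in\mathcal F$ with $y^*\succeq y_{k-1}$. Use (2) for round $k-1$, with $z=y^*$ and $c=c_{k-1}$, to get
$$\sum_i\log\Big(1+\frac{y_i^*-y_{k-1,i}}{w_{k-1,i}}\Big)\le\frac1{10}.$$
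Every term is nonnegative and $e^{1/10}-1<1/9$. Hence $y^*-y_{k-1}\preceq w_{k-1}/9\preceq w_k$, and
$$y^*\preceq y_k+c_k\mathbf 1\preceq J(x_k)+2n\tau\mathbf 1 .$$

*Other rounds decrease $g_k$.* For $k\ge2$, use (2) for round $k-1$, with $z=(y_{k-2}+y_k)/2$ and $c=(c_{k-1}+c_k)/2$. Then $z-y_{k-2}+c\mathbf 1=(w_{k-1}+w_k)/2$, so
$$\frac{g_{k-1}+g_k}{2}+\tau\sum_i\log\frac{w_{k-1,i}+w_{k,i}}{2\sqrt{w_{k-1,i}w_{k,i}}}\le g_{k-1}+\zeta .$$
Every logarithm is nonnegative. If round $k$ does not stop, one of them exceeds $\log(5/3)>1/2$, and then $g_k\le g_{k-1}-0.8\tau$.

*The range of $g_k$ is short.* Taking $z=y_{k-1}$ and $c=\tau$ in (2) gives $g_k\ge-1.1\tau$. Next use (2) for round 1, with $z=y_2$ and $c=c_1+c_2$. Here $z-b+c\mathbf 1=w_1+w_2\succ w_1$, so $-c_2\le\zeta$. By (1), $w_2\prec w_1+w_2\preceq(D+4n\tau)\mathbf 1$. Hence $g_2\le n\tau\Lambda+0.1\tau$.

The number of rounds is therefore at most $3+(n\Lambda+1.2)/0.8$. This is at most $3n\Lambda$, because $n\Lambda\ge2\log8>4$. Summing the concessions gives the payoff bound. ∎

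### 3.3 Reaching the front with any number of agents

For $n\ge3$, bargaining does not guarantee closeness. We use instead the augmented Tchebycheff scalarization [12], solved to much higher accuracy:
$$G_\theta(y)=(1-\theta)\min_i(y_i-b_i)+\frac\theta n\sum_i(y_i-b_i).$$
For this function, the step in Lemma 2 is dual to the quadratic program of MGDA with an added linear term and with every weight bounded below by $\theta/n$.

**Proposition 5.** *With $\theta=\delta/(8D)$ and $\zeta=\varepsilon\delta/(8nD)$, one $\zeta$-call on $G_\theta$ returns a $\delta$-safe, $\varepsilon$-close decision.*

*Proof.* Let $y$ be the true payoff of the returned decision. By monotonicity, $G_\theta(y)\ge\max_KG_\theta-\zeta\ge-\zeta$. By (1),
$$(1-\theta)\min_i(y_i-b_i)\ge-\zeta-\theta D\ge-\delta/4 .$$
Thus $y\succeq b-\frac\delta2\mathbf 1$, which gives safety.

If $y^*\in\mathcal F$ and $y^*\succeq y$, then $\frac\theta n\|y^*-y\|_1\le G_\theta(y^*)-G_\theta(y)\le\zeta$. Hence $\|y^*-y\|_1\le\varepsilon$. ∎

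**Theorem 6.** *Let $\varepsilon_0=\min\{\varepsilon,\delta\}$. The following hold with probability at least $9/10$ in Markov games, and deterministically under Assumption 1.*

1. *A $\delta$-safe, $\varepsilon$-Pareto decision can be found with $\widetilde O(n^4SAH^3/\varepsilon_0^2)$ samples, or with $\widetilde O(n^2\sqrt{LR^2/\varepsilon_0})$ queries. For $n=2$ it is $\varepsilon$-close.*
2. *A $\delta$-safe, $\varepsilon$-close decision can be found with $\widetilde O(n^2SAH^5/(\varepsilon\delta)^2)$ samples, or with $O(\sqrt n\,LR^2/\sqrt{\varepsilon\delta})$ queries.*

*Proof.* For part 1, take $\tau=c\,\varepsilon_0/(n^2\log(nD/\varepsilon_0))$. For a sufficiently small absolute constant $c$, we have $2n\tau\le\varepsilon$ and $6n^2\Lambda\tau\le\delta/2$. Apply Proposition 4 and Lemma 1. For part 2, apply Proposition 5. Lemmas 2 and 3 give the costs, using $n\le A$ and a union bound over the calls. ∎

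## 4 Lower bounds

Proposition 5 asks for accuracy proportional to the product $\varepsilon\delta$. We now show that the resulting cost is unavoidable from three agents on.

Both constructions use the same mechanism. One agent can benefit two others at a small cost to itself, and safety allows it to do so only in part. A change of order $\varepsilon\delta$ in its payoff then shifts the efficient *division* between the other two by more than $\varepsilon$. To land near the front, the learner must detect that change.

### 4.1 Markov games

**Theorem 7.** *Let $n\ge3$, $S\ge3$, $A\ge2^n$, $H\ge\max\{2,\log_2S\}$ and $0<\varepsilon,\delta\le10^{-5}H$. Suppose an algorithm draws at most $N$ samples and, in every game of this size, returns a $\delta$-safe, $\varepsilon$-close policy with probability at least $9/10$. Then, for an absolute constant $c>0$,*
$$N\ge c\,\frac{n^2SAH^5}{\varepsilon^2\delta^2}.$$

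*Proof.* **The games.** Let $m=\lfloor(n-1)/2\rfloor\ge n/4$. Call one agent the *payer* and index it by 0. Group $2m$ other agents into $m$ pairs. For a paired agent $j$, write $g(j)$ for its pair and $j'$ for its partner. Any remaining agent always receives zero.

Let $\nu$ be the largest integer with $2^{\nu+1}+1\le S$. Then $2^\nu\ge S/4$ and $\gamma^\nu\ge(1-1/H)^H\ge1/4$. Define
$$M=\frac{\gamma^\nu}{2(1-\gamma^2)},\qquad\kappa=\frac{16\delta}H,\qquad\omega=\frac{5\varepsilon}M,\qquad\chi=\frac{\kappa\omega}m,\qquad\alpha=\frac{\chi(1-\gamma^2)}\gamma .$$
These satisfy
$$M\ge\frac H{16},\qquad\omega\le\frac{80\varepsilon}H,\qquad\chi\le\frac{1280\,\varepsilon\delta}{mH^2}\le\frac1{320},\qquad\alpha\le\frac{4\chi}H\le\frac1{2H}. \tag{3}$$

With probability $1/2$, play starts in an absorbing *service state*. There each joint action names a set $U$ of pairs, and every set is named by some action. The members of the pairs in $U$ receive reward 1. The payer receives $\kappa(1-|U|/m)$.

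Otherwise play starts at the root of a binary tree of depth $\nu$, in which the joint action selects the next child. Call a leaf together with a joint action an *arm*. At each leaf, label the arms cyclically by the $2m$ paired agents. An arm pays 1 to the payer, and pays $\omega$ to every paired agent except its label. Play then remains at the leaf with probability $\gamma$, and otherwise moves to an absorbing sink. All other rewards are zero, and unused states are unreachable.

Call this the *null game*. For an arm $e$, *game $e$* differs only in that $e$ stays at its leaf with probability $\gamma+\alpha$. The baseline serves nobody and acts arbitrarily elsewhere.

Let $\mathcal E$ consist of the first $2m\lfloor A/(2m)\rfloor$ arms at every leaf. Then $|\mathcal E|\ge SA/8$, and all labels are equally frequent in $\mathcal E$.

**Payoffs.** Let $t_g\in[0,H/2]$ be the expected discounted time for which pair $g$ is served. Let $o_f\ge0$ be the discounted occupancy of arm $f$. Then
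$$J_0=\kappa\Big(\frac H2-\frac1m\sum_gt_g\Big)+\sum_fo_f,\qquad J_j=t_{g(j)}+\omega\sum_{f:\ \mathrm{label}(f)\ne j}o_f .$$
If $p_f$ is the staying probability of arm $f$, flow conservation gives $\sum_f(1-\gamma p_f)o_f=\gamma^\nu/2$. This reads
$$\sum_fo_f=M\quad\text{in the null game},\qquad\sum_{f\ne e}o_f+(1-\chi)o_e=M\quad\text{in game }e. \tag{4}$$
Conversely, every $t\in[0,H/2]^m$ and $o\succeq0$ satisfying (4) are attained by a policy. Randomize over sets $U$ to obtain $t$, choose each leaf with probability proportional to its required inflow, and play its arms in proportion to $o$.

**The front of game $e$.** Let $j$ be the label of $e$. We claim that every point $y^*$ of the front satisfies
$$y_j^*\ge H/2\qquad\text{or}\qquad y_{j'}^*-y_j^*\ge5\varepsilon. \tag{5}$$
Suppose a policy has $t_{g(j)}<H/2$ and $o_f>0$ for some $f\ne e$. For small $s>0$, decrease $o_f$ by $s$, increase $o_e$ by $s/(1-\chi)$, and increase $t_{g(j)}$ by $\omega s$. This preserves (4).

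The extra service compensates agent $j$, and the extra occupancy of $e$ compensates every other paired agent. The payer gains
$$\frac{\chi s}{1-\chi}-\frac{\kappa\omega s}{m}=\frac{\chi s}{1-\chi}-\chi s>0 .$$
The policy is therefore dominated.

Hence a Pareto optimal policy either has $t_{g(j)}=H/2$ or uses only arm $e$. In the latter case $J_{j'}-J_j=\omega o_e\ge\omega M=5\varepsilon$. This proves (5).

**Exposed arms.** Say that a policy $\pi$ *exposes* an arm with label $j$ if, in the null game,
$$t_{g(j)}\le H/8\qquad\text{and}\qquad J_{j'}(\pi)\le J_j(\pi).$$
If $\pi$ is $\delta$-safe in the null game, the payer's constraint gives $\frac1m\sum_gt_g\le\delta/\kappa=H/16$. At least half of the pairs then meet the first condition. In each of them, at least one member meets the second. So $\pi$ exposes at least a quarter of $\mathcal E$.

A policy that exposes $e$ is not $\varepsilon$-close in game $e$. To see this, couple its trajectories in the null game and in game $e$. They differ by time $u$ with probability at most $u\alpha$, and they never differ in the service state. By (3), each paired agent's payoff changes by at most
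$$\omega\alpha\sum_uu\gamma^u\le\omega\alpha H^2\le320\chi\varepsilon\le\varepsilon .$$
In game $e$ we thus have $J_{j'}(\pi)-J_j(\pi)\le2\varepsilon$. We also have $J_j(\pi)\le H/8+\omega H\le H/4$. No vector within distance $\varepsilon$ of $J(\pi)$ can satisfy (5).

**Information.** Let $\mathbb P_0$ and $\mathbb P_e$ be the laws of the algorithm's run in the null game and in game $e$. Let $X_e$ be the event that its output exposes $e$. The preceding step gives
$$\frac1{|\mathcal E|}\sum_{e\in\mathcal E}\big(\mathbb P_0(X_e)-\mathbb P_e(X_e)\big)\ge\frac9{10}\cdot\frac14-\frac1{10}=\frac18 .$$
Let $N_e$ be the number of samples drawn at $e$. The chain rule for relative entropy and (3) give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_e)\le\frac{\alpha^2\,\mathbb E_0N_e}{(\gamma+\alpha)(1-\gamma-\alpha)}\le4H\alpha^2\,\mathbb E_0N_e\le\frac{64\chi^2}H\,\mathbb E_0N_e .$$
Pinsker's and Jensen's inequalities now yield $1/8\le\sqrt{32\chi^2N/(H|\mathcal E|)}$, that is,
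$$N\ge\frac{H|\mathcal E|}{2048\,\chi^2}. \tag{6}$$
Substituting the bounds on $|\mathcal E|$, $\chi$ and $m$ completes the proof. ∎

### 4.2 Gradient methods

We first hide a sign in the middle of a chain of coordinates. The chain is a variant of Nesterov's [6]. The flattened links and the random rotation follow Woodworth and Srebro [15].

**Lemma 8.** *There is an absolute constant $L_0$ with the following property. Let $k\ge1$ and $\mu=(2k)^{-2}$. For some $d$ there is a random pair $(\sigma,f)$, with $\sigma$ uniform on $\{\pm1\}$ and $f:\mathbb R\times\mathbb R^d\to\mathbb R$ convex and $L_0$-smooth, such that:*

1. *$f(0)=0$ and $f(\xi)\ge5\|\xi\|^2-200$ for all $\xi$;*
2. *$\varphi(z):=\min_vf(z,v)\ge\mu((z-\sigma)^2-4)$, with equality for $|z|\le3$;*
3. *no algorithm making at most $k$ value-and-gradient queries to $f$ guesses $\sigma$ with probability above $0.6$.*

*Proof.* Put $\ell=2k$, $\beta=\ell^{-3/2}$ and $\psi(s)=\max\{|s|-\beta,0\}^2$. Draw a uniformly random orthonormal family $u_1,\dots,u_\ell$ in $\mathbb R^d$, independently of $\sigma$.

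For $\xi=(z,v)$, write $v_0=z/\sqrt\ell$ and $v_j=\langle u_j,v\rangle$. Set $s_j=v_j-v_{j-1}$, except that $s_{k+1}=v_{k+1}-\sigma v_k$. Define
$$h(\xi)=\mu z^2+\sum_{j=1}^\ell\psi(s_j)-2\beta v_\ell .$$
For fixed $z$ the $s_j$ vary freely, and $v_\ell=\sigma v_0+\sigma\sum_{j\le k}s_j+\sum_{j>k}s_j$. The minimum of $\psi(s)\mp2\beta s$ is $-3\beta^2$, attained at $s=\pm2\beta$. Therefore
$$\min_vh(z,v)=\mu z^2-2\mu\sigma z-3\mu=\mu((z-\sigma)^2-4),$$
and some minimizer has $\|v\|\le|z|+2$.

The function $h$ is convex and 9-smooth, with $h(0)=0$ and $\|\nabla h(0)\|\le1$. Thus $-\|\xi\|\le h(\xi)\le\|\xi\|+\frac92\|\xi\|^2$.

We next make distant queries useless. Let $Q(\xi)=5\|\xi\|^2-200$. Let $\rho(s)=|s|$ for $|s|\ge1$, and $\rho(s)=(s^2+1)/2$ otherwise. Set
$$f=\tfrac12\big(h+Q+\rho(h-Q)\big).$$
This expression is convex and nondecreasing in the pair $(h,Q)$, so $f$ is convex. Moreover $f\ge\max\{h,Q\}$. The bounds on $h$ show that $f=h$ for $\|\xi\|\le6$ and $f=Q$ for $\|\xi\|\ge22$.

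On the ball of radius 23, the gradients of $h$ and $Q$ are bounded and Lipschitz with absolute constants, and so is $\rho'$. Hence $f$ is $L_0$-smooth for an absolute $L_0$. Properties 1 and 2 follow, since the minimizer above has $\|\xi\|\le6$ when $|z|\le3$.

For property 3, give each index $j\in\{0,\dots,\ell\}$ the *depth* $\min\{j,\ell+1-j\}$. For $1\le r\le k$, form $f_r$ from $f$ by deleting the terms $\psi(s_j)$ for which both $j-1$ and $j$ have depth at least $r$. Then $f_r$ depends only on the vectors $u_j$ of depth at most $r$. It does not depend on $\sigma$.

Consider a simulated run in which query $r$ is answered using $f_r$. Its output is independent of $\sigma$. Its $r$-th query $(z,v)$ is determined by the algorithm's coins and the vectors of depth below $r$. Given these, each remaining $u_j$ is uniform on the unit sphere of a subspace of dimension at least $d-\ell$. If the query has norm at most 22, Chebyshev's inequality gives
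$$\mathbb P\big(|\langle u_j,v\rangle|>\beta/2\big)\le\frac{4\cdot22^2}{\beta^2(d-\ell)} .$$
Choose $d$ so that these at most $k\ell$ events have total probability at most $0.1$.

Outside these events, every deleted term has zero value and gradient at each query of norm at most 22. At larger queries, both $f$ and $f_r$ equal $Q$, since deleting terms only decreases $h$. By induction, the real and simulated runs coincide. The success probability is therefore at most $0.5+0.1$. ∎

**Theorem 9.** *There is an absolute constant $c>0$ such that the following holds for $n\ge3$ and $0<\varepsilon,\delta\le cLR^2$. Any randomized algorithm that returns a $\delta$-safe, $\varepsilon$-close point with probability at least $9/10$ on every problem satisfying Assumption 1 needs at least $cLR^2/\sqrt{\varepsilon\delta}$ queries in the worst case.*

*Proof.* Repeating an objective changes neither requirement, so assume $n=3$. We first let $\varepsilon,\delta\le10^{-5}$ and construct problems in which $L$ and $R$ are absolute constants.

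Put $\eta=8\varepsilon$ and $\kappa=80\delta$. Let $k$ be the largest integer for which $\mu=(2k)^{-2}\ge4\eta\kappa$. Then $k=\Theta(1/\sqrt{\varepsilon\delta})$ and $\mu\le16\eta\kappa\le\delta$.

Take $(\sigma,f)$ from Lemma 8. For $x=(t,z,v)$ write $p=t+\eta z$ and $q=t-\eta z$, and define
$$F_1=\kappa t^2+f(z,v),\qquad F_2=(1-p)^2,\qquad F_3=(1-q)^2,\qquad x_0=0 .$$
These functions are convex and $L_1$-smooth with $L_1=\max\{L_0,4\}$. Their sum has bounded sublevel sets.

**Pareto optimal points.** At such a point $v$ minimizes $f(z,\cdot)$, so $F_1=\kappa t^2+\varphi(z)$. The choice $(t,z)=(1,0)$ with its best $v$ has $F=(\kappa-3\mu,0,0)$. Hence a Pareto optimal point satisfies $\kappa t^2-4\mu\le\kappa-3\mu$, which gives $|t|\le1.01$.

Suppose it has $z>\sigma+\frac12$. By convexity and property 2, all slopes of $\varphi$ near $z$ are at least $\mu$. Consider lowering $p$ by a small $s$ with $q$ fixed, or raising $q$ by $s$ with $p$ fixed. Either move lowers $z$ by $s/(2\eta)$ and changes $t$ by $\pm s/2$. So it changes $F_1$ by at most
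$$\Big(1.01\kappa-\frac\mu{2\eta}\Big)s+O(s^2)<0 .$$
The first move is a Pareto improvement if $p>1$, and the second is one if $q<1$. Therefore $p\le1\le q$, and so $z\le0$. Symmetrically, $z<\sigma-\frac12$ forces $q\le1\le p$ and $z\ge0$.

Every Pareto optimal point thus satisfies $|z|\le3/2$ and
$$p,q\le1.02,\qquad\text{and}\qquad p,q<1\ \Longrightarrow\ |z-\sigma|\le\tfrac12 . \tag{7}$$
It also has $f(z,v)=\varphi(z)\le1$, so property 1 gives $\|x\|\le7$. Assumption 1 holds with $L=L_1$ and $R=7$.

**A correct output reveals $\sigma$.** Let $x=(t,z,v)$ be $\delta$-safe and $\varepsilon$-close. Since $F_1(x_0)=0$, safety gives
$$\kappa t^2+\mu(z-\sigma)^2\le\delta+4\mu\le5\delta .$$
Hence $|t|\le1/4$ and $\eta|z|\le\eta+\sqrt\eta/8\le1/4$. It follows that $p,q\le1/2$.

Let $x^*$ be Pareto optimal with $\|F(x)-F(x^*)\|_\infty\le\varepsilon$. Then $F_2(x^*),F_3(x^*)\ge\frac14-\varepsilon$. By (7), this implies $p^*,q^*<1$ and $|z^*-\sigma|\le1/2$. Furthermore,
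$$|p-p^*|=\frac{|F_2(x)-F_2(x^*)|}{(1-p)+(1-p^*)}\le2\varepsilon ,$$
and likewise $|q-q^*|\le2\varepsilon$. Thus $|z-z^*|\le2\varepsilon/\eta=1/4$, and $z$ has sign $\sigma$.

A query to $F$ can be simulated by one query to $f$. By Lemma 8, more than $k$ queries are needed.

For general $L$ and $R$, use $aF(7x/R)$ with $a=LR^2/(49L_1)$, where $F$ is built for the tolerances $\varepsilon/a$ and $\delta/a$. ∎

**Remark 1 (The first two rows of the table).** These rates are optimal up to logarithms, even for identical objectives. This is classical [6, 13], and our constructions give it in the present formulations.

For queries, take $F_i=f$ for all $i$, with the largest $k$ such that $\mu>\varepsilon$. An $\varepsilon$-optimal point has $|z-\sigma|<1$ and so reveals $\sigma$.

For samples, give every agent the payer's reward, with $\kappa=0$ and $\chi=5\varepsilon/M$, and let $\mathcal E$ contain all arms. Call $e$ exposed if its null occupancy is at most $M/2$. At most one arm is not exposed. For sufficiently small $\varepsilon/H$, an exposed arm has $o_e\le M/2+\alpha H^2\le3M/4$ in game $e$. The loss is then at least $\chi M/4>\varepsilon$, and (6) gives $N=\Omega(SAH^3/\varepsilon^2)$.

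**Remark 2 (The cost comes from the combination).** Without safety, one $(\varepsilon/n)$-call on the average payoff gives an $\varepsilon$-close decision. With safety but only the one-sided criterion, Algorithm 1 attains the single-objective exponents. With safety and closeness but only two agents, it does so too. The exponents double only when all three features are present.

**Remark 3 (Exact safety).** Let $\delta\to0$ in Theorems 7 and 9. For $n\ge3$ and small fixed $\varepsilon$, no finite worst-case budget guarantees an $\varepsilon$-close decision that harms nobody. In particular, no variant of MGDA that keeps every objective nonincreasing has a dimension-free rate of convergence to the front.

## 5 Related works

**Multi-agent and multi-objective reinforcement learning.** The single-reward sample complexity is $\widetilde\Theta(SAH^3/\varepsilon^2)$ [8, 13]. Wang [7] extends it to all linear preferences at once. Qiu et al. [5] obtain $\widetilde O(\varepsilon^{-2})$ bounds for Tchebycheff scalarizations, and show that the usual Pareto suboptimality gap vanishes exactly at weakly optimal policies. These guarantees concern scalarized values. Theorem 7 shows that their exponent cannot carry over to safe approximation of the front.

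The closest lower bound is that of Vaswani, Yang and Szepesvári [16] for strictly feasible constrained MDPs, where a small Slater constant magnifies estimation error. A similar magnification drives our construction. Their learner must match one prescribed point of a two-objective front, whereas ours may approach any point subject to safety. That freedom removes the magnification for two agents, but not for three. The self-looping arms and the tree in Theorem 7 are standard devices [13, 14].

**Multi-objective optimization.** Rates for common descent and its accelerated forms concern weak optimality unless further structure, such as strict convexity, is assumed [3, 4, 19]. Sampaio [18] proves lower bounds for Pareto stationarity by embedding scalar problems. Zhang et al. [17] obtain a one-sided $\widetilde O(\varepsilon^{-1/2})$ guarantee for the lexicographic optimum of two objectives, which is the nearest precedent for our two-objective query bound. They also show that zero-respecting methods cannot approximate that particular point two-sidedly.

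Navon et al. [20] use Nash bargaining to combine gradients. Algorithm 1 bargains over payoffs instead, and its guarantee comes from comparing consecutive surpluses.

## 6 Conclusion

The obstacle that Le and Ta met at three objectives has two parts. Their one-sided criterion can be met safely for any fixed number of agents at nearly the cost of scalar optimization. Getting safely close to the front is equally cheap for two agents, but from three agents on it doubles the exponent of $1/\varepsilon$, for both samples and gradients. In that regime, a lower bound on the agents' weights and a sufficiently accurate solver are optimal.

Our upper bounds for games use centralized training and shared randomness, and independent policies remain to be studied. We have also not determined the optimal dependence on $n$ for gradient queries or for the one-sided criterion.
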